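# Optimal community detection from individual-centered partial information at any knowledge depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual with knowledge depth $L$ sees only those paths of a social network that start from them and have length at most $L$. For $L=2$ and a stochastic block model (SBM) with $n$ nodes and edge density $p$, Han, Wang, Yang and Tong showed that this view yields a misclustering rate $O(1/(np^2))$. We determine the best possible rate up to a factor $1+o(1)$ for every depth $L\ge2$, fixed or growing, when the connection probabilities have a common order and the degrees are at least polylogarithmic. A polynomial-time algorithm attains this rate without knowing the connection probabilities, and we obtain a necessary and sufficient condition for exact recovery. We then show that nearby individuals can be classified in much sparser networks. If all nodes have the same expected degree, of order $d$, those at distance $\ell<L$ can be recovered consistently if and only if $d\gg n^{1/(2L-\ell)}$, and we find the optimal error exponent at each distance. For $L=2$ we also obtain optimal exponents in the degree-corrected model (DCSBM).

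**Keywords:** community detection, partial information, Bayes risk, exact recovery

## 1 Introduction

Most theory for community detection supposes that the analyst holds the entire network. A member of a social network knows far less: their friends, perhaps the friends of those friends, and little beyond. Han et al. (2024) made this precise in their individual-centered partial information framework. There, a person of *knowledge depth* $L$ observes the edges that lie on paths of length at most $L$ starting from that person.

Their main theorem concerns $L=2$ and an SBM whose largest connection probability is $p$. If $p\gg n^{-1/2}$, their spectral algorithm has misclustering rate $O(1/(np^2))$. They prove exact recovery when $p\ge(\log n/n)^{2/7}$ and certain eigenvalues are separated. For the DCSBM they obtain the rate $O(1/(\sqrt n f_sp))$, where $f_s$ is the smallest possible degree parameter. They give no lower bounds, and they pose depth $L=3$ and a hierarchical form of recovery as open directions. Later work in the framework treats the number of communities (Zhu et al.) and latent space models (Wang et al., 2025).

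For fully observed networks, optimal error exponents are given by the Chernoff–Hellinger divergence of Abbe and Sandon (2015). They are attained by an initial clustering followed by a likelihood step; see Yun and Proutière (2016), Gao et al. (2017, 2018) and Zhou (2026). Basu et al. (2026) study recovery from a limited number of noisy neighborhood queries.

The literature closest to our problem concerns bipartite block models, because the outermost visible edges form a very unbalanced bipartite graph. Zhou and Amini (2020) obtain sharp bipartite exponents when the squared degrees are at most of the order of the smaller side. This fails already at $L=2$, where the smaller side is a single neighborhood. In the unbalanced case, Florescu and Perkins (2016) find the detection threshold. Cai et al. (2021), Ndaoud et al. (2022), Braun and Tyagi (2022) and Braun (2023) give recovery conditions or exponents for the smaller side up to constants. These works do not describe the intermediate layers of a deeper view.

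As an example, take the first simulation model of Han et al. (2024). It has two equal communities, with connection probabilities $3q$ within and $q$ between them. At $L=2$, our results show that the optimal misclustering rate is $\exp\{-(0.537\ldots+o(1))nq^2\}$. Exact recovery therefore begins at $q\approx1.36\sqrt{\log n/n}$. The friends of the central individual can be recovered exactly much earlier, at $q\approx1.09(\log n)^{1/3}n^{-2/3}$. At $L=3$, consistent recovery of the friends, of the friends of friends, and of everyone begins at degrees $n^{1/5}$, $n^{1/4}$ and $n^{1/3}$, respectively.

Our contributions are the following.

- For every $L\ge2$ we identify the optimal misclustering rate, including its leading constant, and attain it in polynomial time (Theorems 1 and 2). At $L=2$, an exponential bound holds under the hypotheses of Han et al. (2024) alone.
- For fixed $L$ and equal expected degrees, we find the optimal exponent and the sharp exact recovery threshold at each distance from the center (Theorem 3). The lower bound applies to estimators that use the whole partial network.
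- For the DCSBM at $L=2$, we characterize when consistent recovery is possible, with no lower bound on the degree parameters. We find the sharp exponent when their distribution is fixed and bounded away from zero (Theorem 4).

Section 2 sets up the model and the two tools behind our algorithms. Section 3 presents the algorithms and the main theorems, and Section 4 discusses what remains open. The Appendix contains all proofs and states the standard results that they use.

## 2 Setup and preliminary results

### 2.1 Notations

For a vector, $|\cdot|$ and $\|\cdot\|$ are the $\ell_1$ and $\ell_2$ norms. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $\sigma_K$ is the $K$th largest singular value. Row $a$ of a matrix $\mu$ is $\mu_a$.

Positive constants $c,C$ may change between occurrences, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-t})$ for every $t>0$. We write $\varepsilon=(\log n)^{-3}$.

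A nonnegative $K\times K$ matrix is *regular at scale* $\kappa$ if its entries are $\lesssim\kappa$ and its smallest singular value is $\gtrsim\kappa$.

### 2.2 The model and its information quantities

Fix $K\ge2$. Node $i\in[n]$ has a label $z_i\in[K]$, and $\mathcal C_k=\{i:z_i=k\}$. The central individual is node 1, with $z_1=1$. In the SBM, each pair $i<j$ is an edge independently with probability $p_{z_iz_j}$, where $P=(p_{kl})$ is symmetric. Put $p=\|P\|_{\max}$ and $d=np$.

Let $\mathcal L_\ell$ be the set of nodes at distance $\ell$ from node 1, and let $\mathcal B_\ell=\mathcal L_0\cup\dots\cup\mathcal L_\ell$. At depth $L$, a pair is *visible* if it has an endpoint in $\mathcal B_{L-1}$. The partial network records which visible pairs are edges. Unless stated otherwise, $L\ge2$ may depend on $n$.

Community proportions are described by a probability vector $\alpha$ with
$$\big||\mathcal C_k|-n\alpha_k\big|\le\sqrt n\log n,\qquad k\in[K].\tag{1}$$
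Our upper bounds hold for all deterministic labels satisfying (1); one may always take $\alpha_k=|\mathcal C_k|/n$. Our lower bounds use *random labels*, meaning that $z_2,\dots,z_n$ are i.i.d. with law $\alpha$. Then (1) holds w.h.p., so the upper bounds apply as well.

**Condition 1.** For a constant $c_0>0$, we have $\min_k\alpha_k\ge c_0$, $\min_kp_{1k}\ge c_0p$, $\sigma_K(P)\ge c_0p$ and $(\log n)^{10}/n\le p\le1-c_0$.

**Condition 2.** $\min_{k,l}p_{kl}\ge c_0p$.

Condition 1 is Condition 4 of Han et al. (2024), with $p\gg n^{-1/2}$ relaxed to polylogarithmic degree.

The misclustering rate $\mathrm{err}(\hat z)$ is the fraction of nodes with $\hat z_i\ne z_i$, minimized over permutations of the estimated labels. We define $\mathrm{err}_\ell(\hat z)$ in the same way using only $\mathcal L_\ell$, with value zero if this layer is empty. Recovery is *almost exact* if the rate tends to zero in probability. It is *exact* if the rate equals zero with probability tending to one.

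Let $f(y;u)=\prod_ke^{-u_k}u_k^{y_k}/y_k!$ be the product Poisson mass function. The Chernoff–Hellinger divergence is
$$D(u,v)=\sup_{0<t<1}D_t(u,v),\qquad D_t(u,v)=\sum_k\big(tu_k+(1-t)v_k-u_k^tv_k^{1-t}\big).$$
For a matrix $\mu$, put $I(\mu)=\min_{a\ne b}D(\mu_a,\mu_b)$. The next lemma collects elementary facts in the forms we need.

**Lemma 1.**

(a) $D$ is continuous on $[0,\infty)^{2K}$. If $\mu$ is regular at scale $\kappa$, then $I(\mu)\asymp\kappa$.

(b) Let $u\ne v$ have all entries $\asymp\kappa$. There is a nonnegative integer vector $y$ with $|y|\lesssim\kappa$ and
$$\min\{f(y;u),f(y;v)\}\ge e^{-D(u,v)}(2+\kappa)^{-C}.$$
Suppose further that $u,v$ are rows attaining $I(\mu)$, where $\mu$ is regular with all entries $\asymp\kappa$. Then $f(y;\mu_k)\le e^{-I(\mu)}(2+\kappa)^C$ for every $k$.

(c) Let $u,v$ have all entries $\asymp\kappa$, and let $0<\eta<1$. Suppose $Y$ has independent coordinates, each Poisson or a sum of independent Bernoulli variables, with $|\mathbb EY_k-u_k|\le\eta\kappa$. Then
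$$\mathbb P\big\{\log f(Y;v)\ge\log f(Y;u)-\eta(|Y|+\kappa)\big\}\le e^{-D(u,v)+C\eta\kappa}.$$

Put $N=n\,\mathrm{diag}(\alpha)$ and define
$$m_\ell=(NP)^\ell e_1,\qquad\mu=P\,\mathrm{diag}(m_{L-1}),\qquad\lambda=p|m_{L-1}|,\qquad I=I(\mu).$$
The vector $m_\ell$ predicts the composition of layer $\ell$. The row $\mu_a$ predicts how many neighbors in each community a distant node of label $a$ has in layer $L-1$. Under Condition 1, together with Condition 2 if $L\ge3$, the matrix $\mu$ is regular at scale $\lambda$. For fixed $L$ we then have $I\asymp\lambda\asymp d^L/n$.

The optimal misclustering rate will turn out to be
$$R=\sum_y\Big\{\sum_a\alpha_af(y;\mu_a)-\max_a\alpha_af(y;\mu_a)\Big\}.$$
This is the Bayes error for classifying one observation from a Poisson mixture. Under Conditions 1 and 2, Lemma 1(b) and identity (3) in the Appendix give
$$e^{-I}(2+\lambda)^{-C}\le R\le K^2e^{-I}.\tag{2}$$

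### 2.3 The frontier of the partial network

Let $\hat d$ be the degree of node 1. Run a breadth-first search from node 1, breaking ties by index. To *expand* a node is to examine its pairs with all undiscovered nodes; the neighbors found become its children. Stop when all of $\mathcal B_{L-2}$ has been expanded, or earlier if $\lceil n\hat d^{-3/2}\rceil$ nodes have been expanded. In the first case we call the search *complete*. It is always complete when $L=2$.

Let $E$ be the set of expanded nodes. Let $S$, the *frontier*, consist of the discovered nodes that were not expanded. Let $T$ be the set of undiscovered nodes, and write $S_k=S\cap\mathcal C_k$ and $T_k=T\cap\mathcal C_k$.

Every pair meeting $S$ is visible. The search examines only pairs meeting $E$. Thus, given the labels and the search, the edges inside $S\cup T$ remain independent with their original probabilities.

**Lemma 2.** Assume Condition 1, and also Condition 2 if $L\ge3$. The following hold w.h.p.

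(a) Each $i\in E$ has $(1+O(\log^{-4}n))(PN)_{z_ik}$ children in $\mathcal C_k$. Moreover, $|S_k|\asymp d|E|$ and $|T_k|\gtrsim n$.

(b) If the search is complete, then $S=\mathcal L_{L-1}$ and $|\mathcal L_\ell\cap\mathcal C_k|=(1+O(\varepsilon))m_{\ell,k}$ for $1\le\ell\le L-1$. Otherwise, $\min(\lambda,p|S|)\gtrsim\sqrt d$.

Our second tool clusters the rows of a wide binary matrix. It combines diagonal deletion (Florescu and Perkins, 2016; Cai et al., 2021), a power step on fresh data (Feldman et al., 2015), and farthest-point clustering (Gonzalez, 1985). In every algorithm, an undefined step returns arbitrary values.

**Algorithm 1** (Clustering the $m$ rows of a binary matrix $X$).

1. Split the columns into two groups by fair coins. Let $H^{(1)},H^{(2)}$ be the two $m\times m$ Gram matrices, with their diagonals set to zero.
2. Let $\hat V$ contain the $K$ leading eigenvectors of $H^{(1)}$. Clip its entries at $\pm\log n/\sqrt m$ to obtain $\tilde V$. Normalize the rows of $H^{(2)}\tilde V$ to unit length.
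3. Call a row a candidate if its sum in $X$ is at least $(\log n)^{-1/2}$ times the largest row sum. Choose $K$ centers among the normalized candidate rows, each as far as possible from the centers already chosen.
4. Assign every normalized row to its nearest center.

**Proposition 1.** Let $X$ have $m\le n$ rows, at most $n$ columns, and independent Bernoulli entries. Suppose that, uniformly in $u$ and $j$,
$$\mathbb EX_{uj}=\theta_u\theta_j\{Q_{z_uz_j}+o(q)\},$$
where the weights $\theta$ lie in $(0,1]$ and $Q$ is regular at scale $q$. Suppose each community has total row weight $\gtrsim m$ and total column weight $\gtrsim n$. If $\min(m,nq,mnq^2)\gtrsim\log^5n$, then w.h.p. Algorithm 1 correctly labels all rows with $\theta_u\ge1/\log n$, up to one permutation.

## 3 Optimal community detection under partial information

### 3.1 Global recovery under the SBM

We first label the frontier exactly, and then use it as a training sample for the remaining nodes.

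**Algorithm 2** (Global recovery at depth $L$).

1. Run the search. Apply Algorithm 1 to the $S\times T$ block of the adjacency matrix, obtaining $\hat S_1,\dots,\hat S_K$.
2. For $i\in S\cup T$, let $Y_{ik}$ count the neighbors of $i$ in $\hat S_k$. Set
$$\hat\mu_a=\frac1{|\hat S_a|}\sum_{u\in\hat S_a}Y_u,\qquad\hat\alpha=\frac1n(\hat\mu^\top)^{-1}\sum_{i\in S\cup T}Y_i.$$
3. Put $\tilde\mu_{ak}=\hat\mu_{ak}+\varepsilon\|\hat\mu\|_{\max}$ and $\tilde\alpha_a=\lceil\hat\alpha_a\log n\rceil/\log n$. Give $j\in T$ the smallest label $a$ maximizing $\tilde\alpha_af(Y_j;\tilde\mu_a)$.
4. Visit $E$ in reverse order of expansion. Count the children of $i$ with each estimated label. Give $i$ the label $a$ for which $(n\hat\alpha_k\hat\mu_{ak}/|\hat S_k|)_{k\in[K]}$ is closest to this vector.

Rounding $\hat\alpha$ is Le Cam's discretization device. It leaves only boundedly many possible decision rules, which allows us to keep the leading constant.

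**Theorem 1.** Assume Condition 1, and also Condition 2 if $L\ge3$. Suppose $\lambda\gtrsim1$, and let $\hat z$ be the output of Algorithm 2.

(i) If $\lambda\to\infty$, then $\mathrm{err}(\hat z)\le e^{-(1-o(1))I}$ with probability tending to one.

(ii) Assume Condition 2. If $nR\to\infty$, then $\mathrm{err}(\hat z)\le(1+o_p(1))R$. If $nR\to0$, then recovery is exact.

**Theorem 2.** Assume Conditions 1 and 2 and random labels. Let $\hat z$ be any estimator based on the partial network; it may depend on $P$ and $\alpha$. Then
$$\mathbb P\{\mathrm{err}(\hat z)=0\}\le e^{-nR}+o(1).$$
If $nR\to\infty$, then $\mathrm{err}(\hat z)\ge(1-o_p(1))R$.

Together with (2), these theorems give the following thresholds.

**Corollary 1.** Under the assumptions of Theorem 2, almost exact recovery is possible if and only if $\lambda\to\infty$. Exact recovery is possible if and only if $nR\to0$. The latter holds if $\liminf I/\log n>1$ and fails if $\limsup I/\log n<1$.

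**Remark 1.** At $L=2$ we have $I\asymp np^2$. Theorem 1(i) therefore replaces the bound $O(1/(np^2))$ in Theorem 3 of Han et al. (2024) by $e^{-cnp^2}$, with no additional assumption. It also lowers the density sufficient for exact recovery from $(\log n/n)^{2/7}$ to the order $(\log n/n)^{1/2}$. For general fixed $L$, the two thresholds in Corollary 1 lie at degrees of order $n^{1/L}$ and $(n\log n)^{1/L}$.

### 3.2 Layer-by-layer recovery

When $d^L\ll n$, most nodes have no visible edge, and global recovery is impossible. Nodes near the center can still be classified. Their descendants in the search tree occasionally share a neighbor, and these collisions carry information about their labels.

Fix $L$ and $1\le\ell\le L-1$, and put $h=L-\ell$. Define
$$W=(PN)^{2h-1}P,\qquad\mu^{(\ell)}=W\,\mathrm{diag}(m_\ell),\qquad I_\ell=I(\mu^{(\ell)}),\qquad\lambda_\ell=\frac{d^{2L-\ell}}n.$$
Under Conditions 1 and 2, $\mu^{(\ell)}$ is regular with all entries $\asymp\lambda_\ell$, so $I_\ell\asymp\lambda_\ell$. Let $S(u)$ be the set of descendants of $u$ in $S$, with $S(u)=\{u\}$ for $u\in S$.

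**Algorithm 3** (Recovery of layer $\ell$).

1. If $\hat d^L/n\ge\log^2n$, return the output of Algorithm 2.
2. For $u\in\mathcal L_\ell$ and $j\in T$, let $X_{uj}$ indicate that $j$ has a neighbor in $S(u)$. Put $\hat\lambda=\hat d^{2L-\ell}/n$. If $\hat\lambda\ge\log^5n$, return the output of Algorithm 1 on $X$.
3. Form a multigraph on $\mathcal L_\ell$ with one edge $\{u,v\}$ for each column of $X$ whose support is $\{u,v\}$. Place each edge independently in $\Gamma_1$ with probability $\min(1,\hat\lambda^{-1/2})$, and otherwise in $\Gamma_2$.
4. In $\Gamma_1$, merge parallel edges and delete all edges at nodes of degree above $\hat\lambda^{3/4}$. Cluster the rows of the $K$ leading adjacency eigenvectors by a constant-factor approximation to $K$-means.
5. Let $Y_{uk}$ count the edges of $\Gamma_2$ from $u$ to cluster $k$. Let $\hat\mu_a$ be the average of $Y_u$ over cluster $a$. Give $u$ a label maximizing $f(Y_u;\hat\mu_a)$.

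Replacing columns of degree two by edges is an idea of Florescu and Perkins (2016). Comparing nodes through their deep neighborhoods goes back to Abbe and Sandon (2015).

**Theorem 3.** Assume Conditions 1 and 2, with $L$ and $\ell$ fixed.

(i) If $\lambda_\ell\to\infty$, Algorithm 3 satisfies $\mathrm{err}_\ell(\hat z)\le e^{-(1-o(1))I_\ell}$ with probability tending to one.

(ii) Suppose the labels are random, $P\alpha=\bar p\mathbf 1$ for some $\bar p$, and $\limsup I_\ell/(\ell\log d)<1$. Then every estimator based on the partial network, even one depending on $P$ and $\alpha$, satisfies
$$\mathrm{err}_\ell(\hat z)\ge e^{-I_\ell}(2+\lambda_\ell)^{-C}$$
with probability tending to one.

Since $|\mathcal L_\ell|\le(2d)^\ell$ w.h.p., we obtain a hierarchy of thresholds.

**Corollary 2.** Under Conditions 1 and 2, with random labels and $P\alpha=\bar p\mathbf 1$, layer $\ell$ can be recovered almost exactly if and only if $d\gg n^{1/(2L-\ell)}$. Exact recovery of this layer is possible if $\liminf I_\ell/(\ell\log d)>1$ and impossible if $\limsup I_\ell/(\ell\log d)<1$.

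**Remark 2.** The assumption $P\alpha=\bar p\mathbf 1$ says that the communities have equal expected degrees. Some restriction of this kind is necessary. If the entries of $P\alpha$ differ pairwise by at least $cp$, the visible degrees alone determine the partition of $\mathcal B_{L-1}$.

### 3.3 Extension to degree heterogeneity

Let $L=2$, and let the edge probabilities be $\theta_i\theta_jp_{z_iz_j}$. The parameters $\theta_2,\dots,\theta_n$ are i.i.d. from an unknown distribution $F$ on $(0,1]$, independently of the labels. The distribution may depend on $n$. We condition on $\theta_1\in(0,1]$ and compute the misclustering rate over nodes $2,\dots,n$.

**Condition 3.** $\int x\,dF(x)\ge c_0$ and $\theta_1d\ge(\log n)^{10}$.

Define
$$\lambda_\theta=\theta_1np^2,\qquad\nu=\theta_1\Big(\int x^2\,dF(x)\Big)\mu,\qquad\Psi(t)=\int e^{-tx}\,dF(x),$$
$$I_F=\min_{a\ne b}\ \min_{x,x'\in\operatorname{supp}F}D(x\nu_a,x'\nu_b).$$

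**Algorithm 4** (Recovery under the DCSBM). Compute $\hat S_k$ and $Y_i$ as in Algorithm 2, and put $\hat\nu_a=\sum_{u\in\hat S_a}Y_u$. Then use one of two rules.

- *Direction rule.* Give each $i\ne1$ a label $a$ minimizing $\big\|Y_i/|Y_i|-\hat\nu_a/|\hat\nu_a|\big\|$.
- *Template rule.* Let $\delta_u$ count the neighbors of $u\in S$ in $T$. For $u\in\hat S_a$, put $\hat\rho_u=\hat\nu_a\delta_u/\sum_{v\in\hat S_a}\delta_v$. Keep the labels on $S$, and give $j\in T$ the label of a node $u$ maximizing $f(Y_j;\hat\rho_u)$.

**Theorem 4.** Assume Conditions 1 and 3. In the lower bounds, assume random labels.

(i) There are constants $c,C>0$ for which the following holds. The direction rule has $\mathrm{err}(\hat z)=O_p(\Psi(c\lambda_\theta))$. If $n\Psi(C\lambda_\theta)\to\infty$, every estimator has $\mathrm{err}(\hat z)\ge c\Psi(C\lambda_\theta)$ with probability tending to one. In particular, almost exact recovery is possible if and only if $\Psi(\lambda_\theta)\to0$.

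(ii) Assume also Condition 2, that $F$ is fixed with support bounded away from zero, and that $\lambda_\theta\to\infty$. With probability tending to one, the template rule has $\mathrm{err}(\hat z)\le e^{-(1-o(1))I_F}$. If $\limsup I_F/\log n<1$, every estimator has $\mathrm{err}(\hat z)\ge e^{-(1+o(1))I_F}$ with probability tending to one.

**Remark 3.** The hypotheses of Theorem 4 in Han et al. (2024) imply Conditions 1 and 3. Under them, part (i) gives $O_p(e^{-cf_s^2np^2})$ in place of $O(1/(\sqrt nf_sp))$. Part (i) also covers $f_s=0$. For example, if $F$ is uniform on $(0,1]$ and $1\ll\lambda_\theta\ll n$, the optimal rate has order $1/\lambda_\theta$.

## 4 Discussion

To first order, an individual pays nothing for not knowing the connection probabilities or the labels on the frontier. The global error is that of classifying each distant node from its few visible edges. Closer to the center the information grows quickly: each step inward multiplies the error exponent by a factor of order $d$.

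Several questions remain. We have kept $K$ fixed and $P$ well conditioned, and have not optimized the power of $\log n$ in Condition 1. Bounded degrees would require a different analysis. Theorem 3 does not settle the optimal exponents when only some communities share an expected degree. For the DCSBM, we have not treated $L\ge3$ or found the sharp constant for general $F$.

## Appendix

The standard results (F1)–(F6) used below are stated in Appendix C.

## A Proofs of the results in Section 2

### A.1 Proof of Lemma 1

(a) The function $D_t$ is nonnegative and concave in $t$. Restricting $t$ to $[\eta,1-\eta]$ therefore retains at least a fraction $1-2\eta$ of its supremum. The restricted supremum is continuous, and $D(u,v)\le|u|+|v|$. Hence $D$ is a locally uniform limit of continuous functions. For a regular matrix,
$$\kappa\gtrsim D(\mu_a,\mu_b)\ge\tfrac12\sum_k(\sqrt{\mu_{ak}}-\sqrt{\mu_{bk}})^2\gtrsim\|\mu_a-\mu_b\|^2/\kappa\gtrsim\kappa.$$

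(b) With $w_k=u_k^tv_k^{1-t}$, we have
$$f(y;u)^tf(y;v)^{1-t}=e^{-D_t(u,v)}f(y;w).\tag{3}$$
At the maximizing $t$, the first-order condition is $\sum_kw_k\log(u_k/v_k)=|u|-|v|$. Take $y_k=\lfloor w_k\rfloor$. Then $\log\{f(y;u)/f(y;v)\}=O(1)$, and Stirling's formula gives $f(y;w)\gtrsim(1+\kappa)^{-K/2}$. The first claim follows from (3).

For the second, we may assume $\mu_k\ne u$, exchanging $u$ and $v$ if necessary. The function $t\mapsto D_t(\mu_k,u)$ vanishes at zero, has derivative $O(\kappa)$, and has maximum $\gtrsim\kappa$. Its maximizer thus satisfies $t\ge c$. By (3), $f(y;\mu_k)^tf(y;u)^{1-t}\le e^{-I(\mu)}$. Substituting the lower bound on $f(y;u)$ proves the claim.

(c) For all real $s$,
$$\mathbb Ee^{sY_k}\le\exp\{(e^s-1)\mathbb EY_k\}.\tag{4}$$
By Markov's inequality with exponent $t\in(0,1)$, the logarithm of the probability is at most
$$\sum_k\mathbb EY_k\big\{(v_k/u_k)^te^{t\eta}-1\big\}-t(|v|-|u|)+\eta\kappa\le-D_t(v,u)+C\eta\kappa.$$
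Optimize over $t$. ∎

### A.2 Proof of Lemma 2

W.h.p. all degrees are at most $2d$, and $\hat d\asymp d$. Just before any expansion, fewer than $n\hat d^{-3/2}$ nodes have been expanded, so $O(n/\sqrt d)$ nodes have been discovered.

Given such a past, the number of children of $i$ in $\mathcal C_k$ is binomial. It has $n\alpha_k(1+O(\log n/\sqrt d))$ trials and success probability $p_{z_ik}\ge c_0p$; for $L=2$, only $i=1$ occurs. Since $\log n/\sqrt d\le\log^{-4}n$, (F1) and a union bound give the first claim of (a).

Summing over $E$ and subtracting the at most $|E|$ expanded children gives $|S_k|\asymp d|E|$. The last expansion removes at most a fraction $1-c_0+o(1)$ of each community, so $|T_k|\gtrsim n$.

Each fully expanded layer is followed by one that is larger by a factor $\gtrsim d$. There are therefore at most $\log n$ such layers. Iterating (a) gives the estimate in (b) for every layer whose predecessor is fully expanded.

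If the search is incomplete, let $\ell\le L-2$ be the first layer not fully expanded. Then
$$nd^{-3/2}\lesssim|E|\lesssim|m_\ell|\lesssim|m_{L-1}|/d.$$
Both $p|S|$ and $\lambda$ are consequently $\gtrsim pd|E|\gtrsim\sqrt d$. ∎

### A.3 Proof of Proposition 1

Put $\Lambda=mnq^2$ and condition on the split. Let $\Delta^{(r)}$ be diagonal, with $k$th entry equal to the sum of $\theta_j^2$ over the columns of label $k$ in group $r$. By Cauchy–Schwarz and (F1), these entries are $\asymp n$ w.h.p. Define
$$\bar H^{(r)}_{uv}=\theta_u\theta_v(Q\Delta^{(r)}Q^\top)_{z_uz_v}.$$
For $u\ne v$,
$$\mathbb EH^{(r)}_{uv}=\bar H^{(r)}_{uv}+o(\theta_unq^2).\tag{5}$$
Each $\bar H^{(r)}$ is positive semidefinite of rank $K$, with nonzero eigenvalues $\asymp\Lambda$. An orthonormal basis of its range is
$$V_{uk}=\theta_u\mathbf 1\{z_u=k\}\Big(\sum_{z_v=k}\theta_v^2\Big)^{-1/2},$$
and the rows of $V$ have norm $\lesssim m^{-1/2}$.

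*The eigenvectors.* A column $x$ contributes $Z=xx^\top-\mathrm{diag}(x)$ to $H^{(1)}$. We have $\|Z\|\le|x|$, and w.h.p. every column has $|x|\le C(mq+\log^2n)$. Replace $Z$ by zero when this inequality fails. This changes the total expectation by less than any power of $1/n$.

The matrix $Z^2$ is entrywise nonnegative, and $Z^2\mathbf 1=(|x|-1)^2x$. Bounding the spectral norm by the largest row sum gives $\|\mathbb EZ^2\|\lesssim q\{mq+(mq)^2\}$. By (F1), w.h.p.
$$\|H^{(1)}-\mathbb EH^{(1)}\|\lesssim\sqrt{\Lambda(1+mq)}\,\log n+(mq+\log^2n)\log^2n=o(\Lambda).$$
By (5), $\|\mathbb EH^{(1)}-\bar H^{(1)}\|=o(\Lambda)$. Hence (F2) gives an orthogonal matrix $O$ with $\|\hat V-VO\|_F=o(1)$. Clipping cannot increase this distance, so $\|\tilde V-VO\|_F=o(1)$.

*The power step.* Condition on the first group of columns. Let $w$ be a column of $\tilde V$, so that $\|w\|\le1$ and $\|w\|_\infty\le\log n/\sqrt m$. With $j$ ranging over the second group,
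$$(H^{(2)}w)_u=\sum_jX_{uj}\sum_{v\ne u}X_{vj}w_v.$$
Row $u$ has sum $\lesssim nq$ w.h.p. Given this row, (F1) bounds the deviation from the conditional mean by $C(\sqrt{nq^2}\log n+\log^3n/\sqrt m)$.

The conditional mean is $\sum_jX_{uj}g_j$, where the $g_j$ are fixed and $|g_j|\lesssim q\sqrt m$. By (F1), it deviates from its expectation by at most $Cq\sqrt m\sqrt{nq}\log n$. Both deviations are $O(\Lambda m^{-1/2}\log^{-3/2}n)$.

Row $u$ of $\bar H^{(2)}$ has norm $\lesssim\theta_u\Lambda/\sqrt m$, and its diagonal entry is $O(\theta_u\Lambda/m)$. Together with (5), this gives
$$(H^{(2)}\tilde V)_u=(\bar H^{(2)}VO)_u+o(\theta_u\Lambda/\sqrt m)$$
uniformly over $\theta_u\ge1/\log n$. The main term is $\theta_u$ times row $z_u$ of a $K\times K$ matrix whose singular values are all $\asymp\Lambda/\sqrt m$. After normalization, these rows thus lie within $o(1)$ of $K$ points, one per community, at mutual distances $\gtrsim1$.

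*The centers.* Row $u$ of $X$ has expected sum $\asymp\theta_unq$, and its deviation is $O(nq\log^{-3/2}n)$ w.h.p. Each community has a row of weight $\gtrsim1$. Hence every community has a candidate, and all candidates have weight at least $1/\log n$. Step 3 therefore selects one center from each community, and the claim follows. ∎

## B Proofs of the results in Section 3

### B.1 Proof of Theorem 1

Condition on a search satisfying Lemma 2. Put $\mu^S_{ak}=p_{ak}|S_k|$ and $\lambda_S=p|S|\gtrsim1$. The matrix $\mu^S$ is regular at scale $\lambda_S$.

Proposition 1 applies with $Q=P$ and unit weights, because $|S|\gtrsim d$ and $|S|np^2=d\lambda_S$. Thus $S$ is labeled exactly w.h.p. From now on, we compute $Y_i$ and the estimates from the true partition of $S$. W.h.p. they agree with those of the algorithm up to a permutation.

Each $|S_a|\hat\mu_{ak}$ is a binomial variable or twice one. Its mean is $|S_a|\mu^S_{ak}+O(\lambda_S)$, and its variance is $O(|S|\lambda_S)$. By (F1), (1) and $|E|\lesssim n/d$, w.h.p.
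$$\hat\mu=\mu^S+O(\lambda_S\log^{-4}n),\qquad\frac1n\sum_{i\in S\cup T}Y_i=(\mu^S)^\top\alpha+O(\lambda_S\log^{-4}n).$$
It follows that, entrywise,
$$\hat\alpha=\alpha+O(\log^{-4}n),\qquad\mu^S\le\tilde\mu\le\mu^S+O(\varepsilon\lambda_S).\tag{6}$$

The reference vectors in Step 4 are the rows of $PN$ up to $o(d)$. These rows are at mutual distances $\gtrsim d$. Every child of a node in $E$ lies in $S$ or is expanded later. By Lemma 2(a) and backward induction, all of $E$ is labeled correctly.

Now condition also on the edges inside $S$. This fixes $\tilde\mu$, and the vectors $Y_j$, $j\in T$, remain independent. By (6), each $\tilde\alpha_a$ w.h.p. takes one of two fixed values, both $(1+o(1))\alpha_a$. Allowing for the effect of the permutation on ties, Step 3 w.h.p. uses one of at most $2^KK!$ fixed rules. It suffices to bound the errors of each such rule $\psi$.

(i) Let $z_j=a\ne b$ and $0<t<1$. By (4) and (6),
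$$\begin{aligned}
\log\mathbb P\{\psi(Y_j)=b\}&\le C+\sum_k\mu^S_{ak}\big\{(\tilde\mu_{bk}/\tilde\mu_{ak})^t-1\big\}-t(|\tilde\mu_b|-|\tilde\mu_a|)\\
&\le-D_t(\tilde\mu_b,\tilde\mu_a)+o(\lambda_S).
\end{aligned}$$
Optimize over $t$, and use the homogeneity and continuity of $D$. The error probability of each $j$ is at most $e^{-(1-o(1))I(\mu^S)}$.

If the search is complete, then $I(\mu^S)=(1+o(1))I$, and Markov's inequality proves (i). Otherwise $I(\mu^S)\gtrsim\sqrt d\gg\log n$, and with probability tending to one there are no errors.

(ii) If $\lambda/\log n\to\infty$, then $nR\to0$ and (i) gives exact recovery. By passing to subsequences, we may therefore assume $\lambda\lesssim\log n$. The search is then complete, $p\lesssim\log n/|S|$, and $R\ge n^{-C}$ by (2).

Let $g_a$ be the mass function of $Y_j$ when $z_j=a$. It is a product of binomial mass functions. Uniformly over $|y|\le\log^2n$,
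$$\log\frac{g_a(y)}{f(y;\mu_a^S)}=O\Big(\frac{|y|^2}{|S|}+|y|p+|S|p^2\Big)=o(1).$$
Under Condition 2, the entries of $\mu$, $\mu^S$ and $\tilde\mu$ agree up to factors $1+O(\varepsilon)$. Such a change alters $\log f$ by $O(\varepsilon(|y|+\lambda))=o(1)$. Hence
$$g_a(y)=(1+o(1))f(y;\mu_a)=(1+o(1))f(y;\tilde\mu_a),\qquad|y|\le\log^2n.\tag{7}$$
Under each of these laws, $|y|\le\log^2n$ holds w.h.p., so the remaining mass is $o(R)$.

Fix such a $y$ and write $t_a=\alpha_af(y;\mu_a)$. By (7), $\max_at_a\le(1+o(1))t_{\psi(y)}$. If $\psi(y)$ is not a maximizer, then $t_{\psi(y)}\le\sum_at_a-\max_at_a$. In either case,
$$\sum_{a\ne\psi(y)}t_a\le(1+o(1))\Big(\sum_at_a-\max_at_a\Big).$$
Summing over $y$ shows that $\psi$ makes at most $(1+o(1))nR$ errors in expectation. Its errors are independent. Chebyshev's inequality finishes the proof when $nR\to\infty$, and Markov's inequality does so when $nR\to0$. ∎

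### B.2 Proof of Theorem 2

By (2), we may again assume $\lambda\lesssim\log n$. W.h.p. the search is complete and $|T|=(1-o(1))n$. Reveal all labels in $E\cup S$, and condition on them and on the search.

The search constrains a node $j\in T$ only by requiring that it have no neighbor in $E$. The nodes of $T$, each with its label and its edges to $S$, are therefore i.i.d. Their label probabilities are
$$\alpha'_a\propto\alpha_a\prod_{i\in E}(1-p_{z_ia}).$$
Since $|E|p\lesssim\lambda/d$, we have $\alpha'_a=(1+o(1))\alpha_a$. The other visible edges are independent of these variables, and $Y_j$ is sufficient for $z_j$.

Let $R'$ be the Bayes error for one such node. The function $t\mapsto\sum_at_a-\max_at_a$ is homogeneous and nondecreasing in each coordinate. The first equality of (7) does not use $\lambda\gtrsim1$, and it gives $R'\ge(1-o(1))R$.

Fix a permutation of the estimated labels. Given all the data, the errors on $T$ are independent. The error probability at $j$ is at least $r_j$, defined as one minus the largest posterior probability. The $r_j$ are i.i.d. with mean $R'$. Hence the number of errors stochastically dominates $\mathrm{Bin}(|T|,R')$. If $nR\to\infty$, Chebyshev's inequality and a union bound over the $K!$ permutations prove the second claim.

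The set $S$ meets every community, so the revealed labels determine the only permutation that could give zero error. The conditional probability of zero error is thus at most $(1-R')^{|T|}\le e^{-(1-o(1))nR}=e^{-nR}+o(1)$. ∎

### B.3 Proof of Theorem 3(i)

W.h.p. $\hat d\asymp d$. If Step 1 returns, then $\lambda\gtrsim\log^2n$, and Theorem 1(i) gives exact recovery. Otherwise $\lambda\lesssim\log^2n$, and the search is complete. Condition on it.

Put $Q=(PN)^{h-1}P$. This matrix is symmetric and regular with entries $\asymp q:=d^h/n$, and $QNQ=W$. Iterating Lemma 2(a) gives
$$\sum_{i\in S(u)}p_{z_ik}=(1+O(\varepsilon))Q_{z_uk}\quad(u\in\mathcal L_\ell),\qquad|T_k|=(1+O(\varepsilon))n\alpha_k.\tag{8}$$
The sets $S(u)$ are disjoint, so the entries of $X$ are independent. Since $q\lesssim\lambda/d\to0$, their means are $(1+o(1))Q_{z_uz_j}$.

With $m=|\mathcal L_\ell|\asymp d^\ell$, we have $nq=d^h$ and $mnq^2\asymp\lambda_\ell$. If Step 2 returns, Proposition 1 gives exact recovery.

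In the remaining case, $\lambda_\ell\lesssim\log^5n$ and $mq\asymp\lambda_\ell/d^h\to0$. Column $j$ produces the edge $\{u,v\}$ with probability $(1+o(1))Q_{z_uz_j}Q_{z_vz_j}$.

Columns with the same label are i.i.d. The number of them that produce an edge is binomial, with success probability $O((mq)^2)=o(1)$. Given this number, the edges are i.i.d. By (F5), we may replace these $K$ numbers by Poisson variables at a total variation cost of $o(1)$. The edge multiplicities then become independent Poisson variables with means $(1+o(1))W_{z_uz_v}$. In particular, $\Gamma_1$ and $\Gamma_2$ become independent.

After merging, $\Gamma_1$ has edge probabilities $(1+o(1))\hat\lambda^{-1/2}W_{z_uz_v}$. Its expected adjacency matrix is within $o(\lambda_\ell^{1/2})$, in spectral norm, of a positive semidefinite block matrix of rank $K$ whose nonzero eigenvalues are $\asymp\lambda_\ell^{1/2}$.

By (F1), the expected number of nodes trimmed in Step 4 is $O(me^{-c\lambda_\ell^{3/4}})$. By Markov's inequality and (F3), the trimmed matrix is within $O(\lambda_\ell^{3/8})$ of the original expectation with probability tending to one. By (F2) and (F4), Step 4 then misclassifies $o(m)$ nodes.

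Condition on $\Gamma_1$. Each $Y_u$ has independent Poisson coordinates with means $(1+o(1))\mu^{(\ell)}_{z_uk}$. By Chebyshev's inequality, $\hat\mu=(1+o_p(1))\mu^{(\ell)}$ entrywise. Hence there is a deterministic $\eta\to0$ such that, with probability tending to one, every misclassified $u$ satisfies
$$\log f(Y_u;\mu_b^{(\ell)})\ge\log f(Y_u;\mu_{z_u}^{(\ell)})-\eta(|Y_u|+\lambda_\ell)$$
for some $b\ne z_u$. Lemma 1(c) and Markov's inequality complete the proof. ∎

### B.4 Proof of Theorem 3(ii)

We find many nodes whose collisions favor two labels almost equally. We then show that the rest of the partial network cannot decide between these labels. The posterior calculation uses the broadcast process on a tree, as in Mossel et al. (2015). Here the absent edges are not negligible, and they contribute to the exponent.

The hypothesis gives $\lambda_\ell\lesssim\log d$. Hence $\varepsilon\lambda_\ell=o(1)$ and $\lambda\asymp\lambda_\ell/d^h=O(\varepsilon)$. Let $a,b$ attain $I_\ell$, and take $y$ from Lemma 1(b). Put
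$$r=|y|\lesssim\lambda_\ell,\qquad\gamma=1/(4+\lambda_\ell).$$

**Step 1: a typical event.** Mark each node of $\mathcal L_\ell$ independently with probability $\gamma$. Call a node of $\mathcal B_{L-1}$ *clean* if no edge inside $\mathcal B_{L-1}$, other than an edge of the search tree, meets that node or its descendants.

Given the search and the labels, the number of non-tree edges inside $\mathcal B_{L-1}$ is dominated by a binomial variable of mean $|\mathcal B_{L-1}|^2p\lesssim\lambda_\ell d^{\ell-1}$. Each such edge makes at most two nodes per layer unclean. The following therefore hold w.h.p.

- The bounds (1) and (8) and the conclusions of Lemma 2 hold, and the search is complete.
- There are $(1+o(1))\gamma m_{\ell,k}$ marked nodes of label $k$.
- Each layer has $O(d^{\ell-1}\log^2n)$ unclean nodes.

Call this event $\Omega_0$. Let $\Omega$ require in addition that every node have degree $(1+O(\varepsilon))n\bar p$ in the full network. This event also holds w.h.p.

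**Step 2: ambiguous nodes.** Suppose first that $h\ge2$. Call a clean marked node $v$ *ambiguous* if there are triples $(j_t,v_t,w_t)$, $1\le t\le r$, with the following properties.

1. The $j_t$ are distinct nodes of $T$, and the $v_t$ are distinct children of $v$.
2. The $w_t$ are distinct clean nodes of $\mathcal L_{\ell+1}$. Their parents $u_t$ are unmarked, and $z_{u_t}=k$ for exactly $y_k$ indices $t$.
3. The node $j_t$ has exactly two neighbors in $S$, one in $S(v_t)$ and one in $S(w_t)$.
4. Put $S^+(v)=S(v)\cup\bigcup_tS(w_t)$. Every other node of $T$ with a neighbor in $S^+(v)$ has exactly one neighbor in $S$.

When $h=1$, take $v_t=v$, let $w_t=u_t$ be any unmarked node of $\mathcal L_\ell$ with the prescribed label, and put $S^+(v)=\{v\}$. In this case only the $j_t$ must be distinct, and the $w_t$ need not be clean.

Let $\mathcal A$ be the set of ambiguous nodes. It is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the partial network, the marks, and the labels of the unmarked nodes of $\mathcal L_\ell$. We include any randomization of the estimator in $\mathcal G$.

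**Step 3: there are many ambiguous nodes.** Condition on all labels, the marks, the search and the edges inside $\mathcal B_{L-1}$, and assume $\Omega_0$. The columns of the $S\times T$ block are independent. Write $\pi(w,j)=\sum_{i\in S(w)}p_{z_iz_j}$, and fix a clean marked node $v$ of label $a$.

Since $p|S|=O(\varepsilon)$, property 3 holds for a given triple with probability $(1+O(\varepsilon))\pi(v_t,j_t)\pi(w_t,j_t)$. Sum this over admissible triples with $z_{u_t}=k$. By (8) and $QNQ=W$, the sum is at least $(1-2\gamma)\mu^{(\ell)}_{ak}$, even after excluding the nodes used in earlier triples. Indeed, marking removes a fraction $(1+o(1))\gamma$ of the sum. Unclean and previously used nodes remove a fraction $O(\log^2n/d)=o(\gamma)$, because all terms have the same order.

Given the triples, another column $j$ violates property 4 with probability at most
$$\Big(\sum_{i\in S^+(v)}p_{z_iz_j}\Big)\Big(\sum_{i\in S}p_{z_iz_j}\Big)=(1+O(\varepsilon))\,Q_{az_j}\sum_km_{\ell,k}Q_{kz_j}.$$
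Each of these bounds is $O(\varepsilon)$, and their sum over $T$ is $(1+O(\varepsilon))|\mu_a^{(\ell)}|$.

Different unordered sets of triples give disjoint events. Therefore
$$\mathbb P(v\in\mathcal A)\ge(1-o(1))\,e^{-|\mu_a^{(\ell)}|}\prod_k\frac{\{(1-2\gamma)\mu_{ak}^{(\ell)}\}^{y_k}}{y_k!}\gtrsim f(y;\mu_a^{(\ell)}).$$
There are $\gtrsim\gamma d^\ell$ choices of $v$. Lemma 1(b) and the hypothesis on $I_\ell$ give
$$\mathbb E|\mathcal A|\ge d^\ell e^{-I_\ell}(2+\lambda_\ell)^{-C}\ge d^c.\tag{9}$$

We next bound the variance. A column serves as a $j_t$ for at most one ambiguous node, because exactly one of its two neighbors descends from a marked node. By property 4, the sets $S^+(v)$, $v\in\mathcal A$, are then disjoint. Each has size $O(d^{h-1})$.

Resample column $j$. Let $\zeta$ be its new number of neighbors in $S$, and let $\xi$ be the number of these in $\bigcup_{v\in\mathcal A}S^+(v)$. The number of nodes that cease to be ambiguous is at most
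$$\mathbf 1\{j\text{ served as some }j_t\}+\xi\mathbf 1\{\zeta\ge2\}.$$
We have $\xi^2\mathbf 1\{\zeta\ge2\}\le2\xi(\zeta-1)$. Given the original columns, the right side has expectation $\lesssim|\mathcal A|d^{h-1}|S|p^2\asymp|\mathcal A|\lambda_\ell/n$. Summing over $j$ in (F6) yields
$$\mathrm{Var}|\mathcal A|\lesssim(r+\lambda_\ell)\,\mathbb E|\mathcal A|.$$
By (9) and Chebyshev's inequality, $|\mathcal A|\ge\frac12\mathbb E|\mathcal A|$ with probability tending to one.

**Step 4: the posterior of an ambiguous node.** Fix $v\in\mathcal A$. Delete $\mathcal B_\ell\setminus\{v\}$ from the partial network, and let $U$ be the component of $v$. By construction, $U$ is a tree; root it at $v$.

Exactly $r+1$ visible edges leave $U$. One joins $v$ to its parent $v^-$. The others join $w'_t$ to $u_t$, where $w'_t=w_t$ if $h\ge2$ and $w'_t=j_t$ if $h=1$. Each $w'_t$ is at distance $2h-1$ from $v$ in $U$.

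Put $U_0=U\cap\mathcal B_{L-1}$ and $U_1=U\cap T$. On $\Omega$, we have $|U_0|\lesssim d^{h-1}$ and $|U_1|\lesssim d^h$.

Condition on $\mathcal G$ and all labels outside $U$, at a value compatible with $\Omega$. The partial network determines its own set of visible pairs, so its likelihood is the product of the Bernoulli likelihoods of these pairs. The posterior weight of the labels on $U$ is thus
$$\prod_{i\in U}\alpha_{z_i}\prod_{\substack{\text{visible edges }ij\\\text{meeting }U}}p_{z_iz_j}\cdot\Phi,\qquad\Phi=\prod_{\substack{\text{visible non-edges }ij\\\text{meeting }U}}(1-p_{z_iz_j}).$$

Let $\phi=Pm_{L-1}$, whose entries are $\asymp\lambda_\ell/d^h$. We claim that, uniformly over labelings of $U$,
$$-\log\Phi=|U_0|n\bar p+\sum_{i\in U_1}\phi_{z_i}+o(1).\tag{10}$$
There are four sources of error.

- Replacing $-\log(1-x)$ by $x$ costs $O(p(d^h+\lambda_\ell))=o(1)$, since $pd^h\le\lambda_\ell/d$.
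- Pairs inside $U$ contribute $O(p|U_0||U|)=O(\lambda_\ell/d^\ell)$. Counting the $r+1$ outgoing edges as non-edges costs $O((r+1)p)$.
- For $i\in U_0$, (1) and $P\alpha=\bar p\mathbf 1$ give $\sum_{j\notin U}p_{z_iz_j}=n\bar p+O(p\sqrt n\log n+p|U|)$. These errors sum to $O(\sqrt{\lambda_\ell/d^\ell}\,\log n)$.
- For $i\in U_1$, Lemma 2 gives $\sum_{j\in\mathcal B_{L-1}\setminus U}p_{z_iz_j}=(1+O(\varepsilon))\phi_{z_i}$. These errors sum to $O(\varepsilon\lambda_\ell)$.

Each is $o(1)$, which proves (10).

The matrix $M=PN/(n\bar p)$ is stochastic. Let $\mathbb E_k$ denote expectation when $z_v=k$ and labels propagate independently along the edges of $U$ with transition matrix $M$. Up to a factor independent of $k$, the posterior probability of $z_v=k$ is
$$(1+o(1))\,\alpha_k\,p_{kz_{v^-}}\;\mathbb E_k\Big[\prod_{t=1}^rp_{z_{w'_t}z_{u_t}}\exp\Big(-\sum_{i\in U_1}\phi_{z_i}\Big)\Big].$$
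The expectation factorizes over the $O(d)$ branches of $U$ at $v$. Each branch contains $O(d^{h-1})$ nodes of $U_1$, so its part of the sum in the exponent is $O(\lambda_\ell/d)$.

The nodes $w'_t$ lie in $r$ different branches. Dropping the exponential on these branches changes the expectation by a factor $\exp O(\lambda_\ell^2/d)=1+o(1)$. Branch $t$ then contributes $(M^{2h-1}P)_{kz_{u_t}}$. As a function of $k$, this is proportional to $\mu^{(\ell)}_{kz_{u_t}}$.

On each other branch, use $\log\mathbb E_ke^{-Z}=-\mathbb E_kZ+O(\lambda_\ell^2/d^2)$, valid for $0\le Z\lesssim\lambda_\ell/d$. Together, these branches contain $(1+O(\varepsilon))(n\bar p)^h$ nodes of $U_1$, all at distance $h$ from $v$. The negative logarithm of their total contribution is
$$(1+O(\varepsilon))\big((PN)^h\phi\big)_k+o(1)=(Wm_\ell)_k+o(1)=|\mu_k^{(\ell)}|+o(1),$$
where we used $m_{L-1}=(NP)^{h-1}m_\ell$.

The posterior probability of $z_v=k$ is therefore within constant factors of
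$$f(y;\mu_k^{(\ell)})\Big/\sum_{k'}f(y;\mu_{k'}^{(\ell)}).$$
By Lemma 1(b), both $a$ and $b$ have posterior probability at least $\beta=(2+\lambda_\ell)^{-C}$.

**Step 5: counting errors.** Fix a permutation of the estimated labels, so that $\hat z$ is $\mathcal G$-measurable. Let $\mathcal F_v$ be generated by $\mathcal G$ and the labels of the ambiguous nodes with index less than $v$. These nodes lie outside the tree $U$ of $v$. Step 4 and the tower property give
$$\mathbb P(\hat z_v\ne z_v\mid\mathcal F_v)\ge\beta\,\mathbb P(\Omega\mid\mathcal F_v),\qquad v\in\mathcal A.$$
By Markov's inequality, the right side is at least $\beta/2$ for all $v$, outside an event of probability $2n\mathbb P(\Omega^c)=o(1)$.

The error indicators on $\mathcal A$, minus these conditional probabilities, are bounded martingale differences. Given $\mathcal G$, their sum has variance at most $|\mathcal A|$. By Step 3, $\beta^2|\mathcal A|\to\infty$ in probability. Hence there are at least $\beta|\mathcal A|/4$ errors with probability tending to one. Take a union bound over permutations, use (9), and divide by $|\mathcal L_\ell|\asymp d^\ell$. ∎

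### B.5 Proof of Theorem 4

Put $\Theta_k=\sum_{u\in S_k}\theta_u$. By (F1), w.h.p.
$$|S|\asymp\theta_1d,\qquad\Theta_k=(1+o(1))\,\theta_1m_{1,k}\int x^2\,dF,\qquad\sum_{j\in T_k}\theta_j\gtrsim n.$$
In particular, $\Theta_kp_{ak}=(1+o(1))\nu_{ak}$. The matrix $\nu$ is regular at scale $\lambda_\theta$.

*Upper bound in (i).* The claim is trivial for bounded $\lambda_\theta$, so assume $\lambda_\theta\gtrsim1$. Condition on $S$ and all degree parameters. Call $u\in S$ *light* if $\theta_u<1/\log n$. By Proposition 1, all other nodes of $S$ are labeled correctly w.h.p.

By (F1), only $o(|S|^2p)$ edges inside $S$ meet a light node. A second application of (F1) gives
$$\hat\nu_a=\Theta_a\nu_a+o(|S|\lambda_\theta).\tag{11}$$
The directions $\nu_a/|\nu_a|$ are at mutual distances $\gtrsim1$, and (11) estimates them consistently.

Let $Y_i^*$ count the neighbors of $i$ in the true sets $S_k$, and let $Z_i$ count its light neighbors. Then
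$$|Y_i-Y_i^*|\le2Z_i,\qquad\mathbb EY_i^*=(1+o(1))\theta_i\nu_{z_i},\qquad\mathbb EZ_i=o(\theta_i\lambda_\theta).$$
For a small constant $c'$, the direction rule is correct whenever $|Y_i^*-\mathbb EY_i^*|+Z_i\le c'\theta_i\lambda_\theta$. By (F1), this inequality fails with probability at most $Ce^{-c\theta_i\lambda_\theta}$. Sum over $i$, average over the degree parameters, and apply Markov's inequality.

*Upper bound in (ii).* Here $I_F\asymp\lambda_\theta$, because $\|x\nu_a-x'\nu_b\|\gtrsim\lambda_\theta$ for $x,x'\in\operatorname{supp}F$. There are no light nodes, so $S$ is labeled exactly w.h.p. By (F1), $\delta_u/\sum_{v\in S_a}\delta_v=(1+o(1))\theta_u/\Theta_a$ for $u\in S_a$. With (11), this gives $\hat\rho_u=(1+o(1))\theta_u\nu_{z_u}$ uniformly in $u$.

Fix a small $\eta>0$ and a finite $\eta$-net of $\operatorname{supp}F$. W.h.p., every $S_a$ contains a node with degree parameter within $\eta$ of each net point.

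Let $j\in T$ have label $a$, and let $x$ be a net point within $\eta$ of $\theta_j$. If $j$ is misclassified, then for some $b\ne a$ and some net point $x'$,
$$\log f(Y_j;x'\nu_b)\ge\log f(Y_j;x\nu_a)-C\eta(|Y_j|+\lambda_\theta).$$
By Lemma 1(c), the union of these events has probability at most $C_\eta e^{-I_F+C\eta\lambda_\theta}$. Apply Markov's inequality, and let $\eta$ decrease to zero sufficiently slowly.

*Lower bounds.* Reveal the labels and degree parameters on $S$. The pairs $(z_j,\theta_j)$, $j\in T$, are then i.i.d. Their law has density at least $c_0$ with respect to $\alpha\otimes F$, because $p\le1-c_0$.

As in B.2, the number of errors under any fixed permutation dominates $\mathrm{Bin}(|T|,R')$, where $R'$ is the Bayes error for one node. Let $g_{a,\theta}(J)$ be the probability that a node with parameters $(a,\theta)$ has neighborhood $J$ in $S$. For any $a\ne b$,
$$R'\ge c\sum_{J\subset S}\min_{k\in\{a,b\}}\int g_{k,\theta}(J)\,dF(\theta).\tag{12}$$

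For (i), keep only $J=\emptyset$. Since $g_{k,\theta}(\emptyset)\ge e^{-\theta p|S|/c_0}$, we get $R'\ge c\Psi(C\lambda_\theta)$, and the lower bound follows. For each fixed $t>0$, the condition $\Psi(t\lambda_\theta)\to0$ is equivalent to $\theta_2\lambda_\theta\to\infty$ in probability. This proves the last claim of (i).

For (ii), we have $\lambda_\theta\lesssim\log n$ and $p=o(1)$. Let $a,b,x,x'$ attain $I_F$, and take $y$ from Lemma 1(b) for the vectors $x\nu_a$ and $x'\nu_b$. For a set $J$ with $y_k$ members in each $S_k$, put
$$\omega(J)=\prod_{u\in J}\theta_u\prod_k\frac{y_k!}{\Theta_k^{y_k}}.$$
The sum of $\omega(J)$ is the probability that $y_k$ independent $\theta$-weighted draws from each $S_k$ are all distinct. It is $1-O(|y|^2/|S|)=1-o(1)$.

For a small fixed $\eta$ and $|\theta-x|\le\eta$, the Bernoulli product formula gives
$$g_{a,\theta}(J)\ge\omega(J)f(y;x\nu_a)e^{-C\eta\lambda_\theta}$$
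for large $n$. The same bound holds with $(b,x')$ in place of $(a,x)$. Both intervals of $\theta$ have positive $F$-measure, so (12) yields $R'\ge c_\eta e^{-I_F-C\eta\lambda_\theta}$. For small $\eta$, this implies $nR'\to\infty$. Binomial concentration, followed by $\eta\downarrow0$, completes the proof. ∎

## C Standard results used in the proofs

**(F1) Bernstein inequalities.** Consider a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $\sigma^2$. Its absolute value exceeds $t$ with probability at most $2\exp\{-t^2/(2\sigma^2+2bt/3)\}$. For symmetric $m\times m$ summands $Z_j$, the same bound holds for the spectral norm, with an additional factor $m$ and $\sigma^2=\|\sum_j\mathbb EZ_j^2\|$ (Tropp, 2012, Theorem 1.4). For $m\le n$, the sum is therefore $O(\sigma\log n+b\log^2n)$ w.h.p.

**(F2) Davis–Kahan theorem** (Yu et al., 2015, Theorem 2). Let $\bar H$ be positive semidefinite of rank $K$, and let $H$ be symmetric. Let $V$ and $\hat V$ contain their $K$ leading orthonormal eigenvectors. For some orthogonal $O$, we have $\|\hat V-VO\|_F\le\sqrt{8K}\,\|H-\bar H\|/\sigma_K(\bar H)$.

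**(F3) Regularization** (Le et al., 2017, Theorem 1.1). Let $A$ be the adjacency matrix of a graph on $m$ nodes with independent edges, and put $d_0=m\|\mathbb EA\|_{\max}$. The following holds with probability at least $1-1/m$. If the edges at any set of at most $10m/d_0$ nodes are deleted, and the resulting matrix $A'$ has maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d'})$.

**(F4) Approximate $K$-means** (a consequence of Lei and Rinaldo, 2015, Lemma 5.3). Suppose the $m$ rows of $V$ take $K$ values, each $\gtrsim m$ times, at mutual distances $\gtrsim m^{-1/2}$. If $\|\hat V-V\|_F=o(1)$, a constant-factor approximation to $K$-means on the rows of $\hat V$ misclassifies $o(m)$ rows.

**(F5) Poisson approximation** (Barbour and Hall, 1984). The total variation distance between $\mathrm{Bin}(m,\pi)$ and $\mathrm{Poisson}(m\pi)$ is at most $\pi$.

**(F6) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $Z$ be a square-integrable function of independent variables, and let $Z^{(j)}$ be its value after the $j$th variable is resampled. Then $\mathrm{Var}\,Z\le\sum_j\mathbb E(Z-Z^{(j)})_+^2$.

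## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Basu, S., Mukherjee, M., Oettershagen, L. and Thejaswi, S. (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Braun, G. (2023). Strong consistency guarantees for clustering high-dimensional bipartite graphs with the spectral method. arXiv:2304.06903.

Braun, G. and Tyagi, H. (2022). Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv:2205.12104.

Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.* 49.

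Feldman, V., Perkins, W. and Vempala, S. (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. *NeurIPS*.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* 46.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.

Han, X., Wang, Y. X. R., Yang, Q. and Tong, X. (2024). Individual-centered partial information in social networks. *J. Mach. Learn. Res.* 25(230), 1–60. arXiv:2010.00729.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* 51.

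Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inform. Theory* 68.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, L., Han, X., Wu, Y. and Wang, Y. X. R. (2025). Local information for global network estimation in latent space models. arXiv:2502.16504.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

Yun, S.-Y. and Proutière, A. (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*.

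Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

Zhou, Z. and Amini, A. A. (2020). Optimal bipartite network clustering. *J. Mach. Learn. Res.* 21.

Zhu, X., Han, X. and Yang, Q. Inference of community numbers in partial networks. *Statistica Sinica*. doi:10.5705/ss.202024.0305.
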